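# Compatible-Path Bisimilarity via Branching Bisimilarity: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciancia, Groote, Latella, Massink and de Vink encode a finite closure model as a labelled transition system with a forward and a backward state for each point. They prove that two points are compatible-path (CoPa) bisimilar exactly when their forward states are branching bisimilar. The difficult step is to carry branching bisimilarity from the forward states to the backward states and back, for which they use an induction on the depth of states. We replace this induction by a direct argument of a few lines, based on the classical X-property of branching bisimilarity. The resulting proof starts from the definitions and does not use finiteness of the model. With paths taken to be finite, as in the original definition, the theorem therefore holds for all quasi-discrete closure models. So does its variant for the smaller encoding, provided the model is symmetric.

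## 1. Introduction

A spatial model checker determines which points of a space satisfy a given formula [CLLM16]. The space is often a quasi-discrete closure model, that is, essentially a directed graph with labelled nodes, such as the pixel graph of an image. These graphs can be large, so it is useful to merge points that the logic cannot tell apart. For the logic of forward and backward conditional reachability, the appropriate equivalence is *CoPa-bisimilarity* [CLMV25]. It requires paths that leave or enter related points to match each other zone by zone.

Ciancia, Groote, Latella, Massink and de Vink [CGL+23, CGL+26] reduce CoPa-bisimilarity to branching bisimilarity, for which fast algorithms exist [GJ25]. They build a labelled transition system (LTS) from two linked copies of the model, with the edges of the second copy reversed. A point $x$ thus yields states $\overrightarrow{x}$ and $\overleftarrow{x}$. Their main theorem [CGL+26, Theorem 4.5] says that points $x,y$ of a finite model are CoPa-bisimilar if and only if $\overrightarrow{x}$ and $\overrightarrow{y}$ are branching bisimilar.

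The obstacle is that $\overrightarrow{y}$ may take silent steps before it matches the transition from $\overrightarrow{x}$ to $\overleftarrow{x}$. It then arrives at some state $\overleftarrow{u}$, which need not be $\overleftarrow{y}$. Hence it is not evident that $\overleftarrow{x}$ and $\overleftarrow{y}$ are bisimilar. In [CGL+26, Lemmas 4.3 and 4.4] this is shown by defining the depth of a state in a finite LTS and establishing four auxiliary facts. An induction on depth follows, whose main case uses two rounds of matching and a chain of five equivalences.

**Contribution.** We observe that one round of matching suffices. The silent steps from $\overrightarrow{y}$ to $\overrightarrow{u}$ reappear, reversed, as silent steps from $\overleftarrow{u}$ to $\overleftarrow{y}$. So $\overleftarrow{x}$ can silently reach a state bisimilar to $\overleftarrow{y}$. By symmetry the same holds with $x$ and $y$ exchanged, and two states in this position are bisimilar.

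Depth, and with it the finiteness assumption, thereby disappears. We also treat forward and backward paths together, so that each direction of the theorem needs only one argument about paths. We obtain the theorem for every quasi-discrete closure model, with CoPa-bisimilarity defined by finite paths (Theorem 4.5). The result for symmetric models is extended in the same way (Theorem 4.7). No earlier result is assumed, not even transitivity of branching bisimilarity.

**Related work.** The encodings, the two theorems for finite models, and the finite case of Lemma 4.4 are due to Ciancia et al. We compare with [CGL+26], the most recent proof that we know of, and we use the same candidate bisimulations. What is new is the proof of Lemma 4.4, the shorter arrangement of the remaining steps, and the extension to infinite models.

The general facts collected in Lemma 4.3 are known, and we reprove them only to be self-contained. Part (a) is standard, see e.g. [GLT09, Lemma 4.2]. Part (b) is a form of the X-property, or cross property, from the work of De Nicola, Montanari and Vaandrager on back-and-forth bisimulations [DMV90]. A related description of branching bisimilarity by a preorder appears in [GG22]. Part (c) is a form of the stuttering lemma of van Glabbeek and Weijland [GW96]. Our use of silent self-loops to merge the two clauses of branching bisimulation is the idea behind semi-branching bisimulation [GW96, Bas96].

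In [DMV90] a backward move retraces the history of a computation, whereas here it may lead to any predecessor. The characterisation of branching bisimilarity given there is therefore a different statement. Connections between branching bisimilarity and stuttering equivalence go back to [DV95], and CoPa-bisimilarity is related to stuttering equivalence in [CLMV25].

Section 2 fixes notation and Section 3 defines CoPa-bisimilarity. Section 4 contains the encodings and all proofs. Section 5 concludes.

## 2. Preliminaries

We write $[m,n]$ for the set of integers $i$ with $m\le i\le n$.

**Definition 2.1 (LTS).** An *LTS* consists of a set $S$ of states, a set $\mathcal A$ of actions containing the silent action $\tau$, and a set of transitions $s\xrightarrow{\alpha}s'$ with $s,s'\in S$ and $\alpha\in\mathcal A$. We write $s\twoheadrightarrow s'$ if zero or more $\tau$-transitions lead from $s$ to $s'$. The LTS is *reflexive* if $s\xrightarrow{\tau}s$ for every state $s$.

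**Definition 2.2 (Branching bisimilarity).** A symmetric relation $B$ on the states of an LTS is a *branching bisimulation* if $s\mathrel{B}t$ and $s\xrightarrow{\alpha}s'$ imply that

- (i) $\alpha=\tau$ and $s'\mathrel{B}t$, or
- (ii) there are $\bar t,t'$ with $t\twoheadrightarrow\bar t\xrightarrow{\alpha}t'$, $s\mathrel{B}\bar t$ and $s'\mathrel{B}t'$.

*Branching bisimilarity*, written $\sim$, is the union of all branching bisimulations.

Being such a union, $\sim$ is itself a branching bisimulation, and in particular it is symmetric. In a reflexive LTS, clause (i) implies clause (ii) with $\bar t=t'=t$. There we may always use (ii).

**Definition 2.3 (Closure model).** Fix a set $\mathtt{AP}$ of proposition letters. A *closure model* is a triple $\mathcal M=(X,\mathcal C,\mathcal V)$, where $\mathcal V$ assigns a subset of $X$ to each letter and $\mathcal C$ is an operator on subsets of $X$ satisfying
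$$\mathcal C(\emptyset)=\emptyset,\qquad A\subseteq\mathcal C(A),\qquad \mathcal C(A\cup A')=\mathcal C(A)\cup\mathcal C(A').$$
We abbreviate $\mathcal C(\{x\})$ to $\mathcal C(x)$. The model is *quasi-discrete*, or a *QdCM*, if $\mathcal C(A)=\bigcup_{x\in A}\mathcal C(x)$ for all $A\subseteq X$. A QdCM is *symmetric* if $y\in\mathcal C(x)$ implies $x\in\mathcal C(y)$.

Every finite closure model is a QdCM. The *valuation* of a point $x$ is the set of letters $p$ with $x\in\mathcal V(p)$. We write $x=_{\mathcal V}y$ if $x$ and $y$ have the same valuation.

**Definition 2.4 (Path).** A *path* from $x_0$ to $x_\ell$ is a finite sequence of points $(x_0,\dots,x_\ell)$, $\ell\ge0$, with $x_{i+1}\in\mathcal C(x_i)$ for all $i<\ell$.

## 3. CoPa-Bisimilarity

The following definitions are those of [CGL+26, Section 3]. We state the first for arbitrary sequences, so that it also applies to sequences of states.

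**Definition 3.1 (Compatibility).** Let $B$ be a binary relation. Sequences $(x_0,\dots,x_\ell)$ and $(y_0,\dots,y_m)$ are *$B$-compatible* if, for some $N>0$, there are monotone surjections $f:[0,\ell]\to[1,N]$ and $g:[0,m]\to[1,N]$ such that $f(i)=g(j)$ implies $x_i\mathrel{B}y_j$.

In other words, both sequences can be cut into $N$ non-empty consecutive *zones* so that all elements of corresponding zones are related. Reversing both sequences clearly preserves compatibility.

**Definition 3.2 (CoPa-bisimilarity).** A symmetric relation $B$ on the points of a QdCM is a *CoPa-bisimulation* if $x\mathrel{B}y$ implies that

1. $x=_{\mathcal V}y$;
2. each path from $x$ is $B$-compatible with some path from $y$;
3. each path to $x$ is $B$-compatible with some path to $y$.

We write $x\rightleftharpoons y$ if some CoPa-bisimulation relates $x$ and $y$.

## 4. Encoding QdCMs as Labelled Transition Systems

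We first treat the two-copy encoding, which applies to every QdCM. We then deduce the result for the one-copy encoding of symmetric models.

### 4.1. General models

**Definition 4.1 (Two-copy encoding [CGL+26]).** Let $\mathcal M=(X,\mathcal C,\mathcal V)$ be a QdCM. The LTS $\mathtt{LTS}_{\mathrm{gen}}(\mathcal M)$ has two states $\overrightarrow{x}$ and $\overleftarrow{x}$ for each $x\in X$. Its actions are the letters in $\mathtt{AP}$ and four fresh actions $\tau,\mathtt{ch},\mathtt{cv},\mathtt{dr}$. Its transitions are
$$
\begin{array}{ll}
\overrightarrow{x}\xrightarrow{p}\overrightarrow{x} & \text{if } x\in\mathcal V(p),\\[2pt]
\overrightarrow{x}\xrightarrow{\mathtt{cv}}\overleftarrow{x},\quad \overleftarrow{x}\xrightarrow{\mathtt{dr}}\overrightarrow{x} & \text{for all } x,\\[2pt]
\overrightarrow{x}\xrightarrow{\tau}\overrightarrow{y},\quad \overleftarrow{y}\xrightarrow{\tau}\overleftarrow{x} & \text{if } y\in\mathcal C(x) \text{ and } x=_{\mathcal V}y,\\[2pt]
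\overrightarrow{x}\xrightarrow{\mathtt{ch}}\overrightarrow{y},\quad \overleftarrow{y}\xrightarrow{\mathtt{ch}}\overleftarrow{x} & \text{if } y\in\mathcal C(x) \text{ and } x\neq_{\mathcal V}y.
\end{array}
$$

**Example 4.2.** Take points $a,b,c$ with $\mathcal C(a)=\{a,b\}$, $\mathcal C(b)=\{b\}$ and $\mathcal C(c)=\{b,c\}$, where $a=_{\mathcal V}b\neq_{\mathcal V}c$. Then $a\not\rightleftharpoons b$, because only $b$ can be reached from a point with another valuation. The encoding detects this in its backward copy. The transition $\overrightarrow{a}\xrightarrow{\mathtt{cv}}\overleftarrow{a}$ can be matched from $\overrightarrow{b}$ only by going to $\overleftarrow{b}$. But $\overleftarrow{b}\xrightarrow{\mathtt{ch}}\overleftarrow{c}$, and $\overleftarrow{a}$ cannot match this transition.

The encoding is reflexive, since $x\in\mathcal C(x)$. Its silent steps stay within one copy, and the two copies mirror each other:
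$$\overrightarrow{x}\twoheadrightarrow\overrightarrow{y}\quad\text{iff}\quad\overleftarrow{y}\twoheadrightarrow\overleftarrow{x}.\tag{M}$$

Two lemmas precede the theorem. The first holds in any reflexive LTS. We write
$$s\succeq t\quad\text{if}\quad s\twoheadrightarrow u\sim t\ \text{ for some state } u.$$

**Lemma 4.3.** *In a reflexive LTS the following hold.*

- (a) *If $s\sim u\twoheadrightarrow t$, then $s\succeq t$.*
- (b) *If $s\succeq t$ and $t\succeq s$, then $s\sim t$.*
- (c) *If $s\sim t$ and $s\xrightarrow{\alpha}s'$, then there are transitions $t=t_0\xrightarrow{\tau}\cdots\xrightarrow{\tau}t_k\xrightarrow{\alpha}t'$, $k\ge0$, with $s\sim t_j$ for all $j\in[0,k]$ and $s'\sim t'$.*

*Proof.* (a) Starting from $s$, match the silent steps from $u$ to $t$ one after another.

(b) Let $s\mathrel{D}t$ mean that $s\succeq t$ and $t\succeq s$. The relation $D$ is symmetric and contains $\sim$. Suppose $s\mathrel{D}t$ and $s\xrightarrow{\alpha}s'$. Choose $u$ with $t\twoheadrightarrow u\sim s$. Matching the transition from $u$ gives $t\twoheadrightarrow u\twoheadrightarrow\bar t\xrightarrow{\alpha}t'$ with $s\sim\bar t$ and $s'\sim t'$. Hence $D$ is a branching bisimulation.

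(c) Clause (ii) provides such transitions with $s\sim t_k$ and $s'\sim t'$. For each $j$, we have $t_j\succeq s$ because $t_j\twoheadrightarrow t_k\sim s$. We have $s\succeq t_j$ by (a), because $s\sim t\twoheadrightarrow t_j$. Now apply (b). ∎

The second lemma is the step for which depth was used in [CGL+26].

**Lemma 4.4.** *Let $\mathcal M$ be a QdCM. In $\mathtt{LTS}_{\mathrm{gen}}(\mathcal M)$ we have $\overrightarrow{x}\sim\overrightarrow{y}$ if and only if $\overleftarrow{x}\sim\overleftarrow{y}$.*

*Proof.* Let $\overrightarrow{x}\sim\overrightarrow{y}$. The transition $\overrightarrow{x}\xrightarrow{\mathtt{cv}}\overleftarrow{x}$ is matched by some $\overrightarrow{y}\twoheadrightarrow\overrightarrow{u}\xrightarrow{\mathtt{cv}}\overleftarrow{u}$ with $\overleftarrow{x}\sim\overleftarrow{u}$. By (M),
$$\overleftarrow{x}\sim\overleftarrow{u}\twoheadrightarrow\overleftarrow{y},$$
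so $\overleftarrow{x}\succeq\overleftarrow{y}$ by Lemma 4.3(a). Exchanging $x$ and $y$ gives $\overleftarrow{y}\succeq\overleftarrow{x}$. Thus $\overleftarrow{x}\sim\overleftarrow{y}$ by Lemma 4.3(b). For the converse, exchange the two copies and use $\mathtt{dr}$ in place of $\mathtt{cv}$. ∎

It remains to translate between paths and transitions. Give each state the valuation of its point. Call a transition a *move* if its label is $\tau$ or $\mathtt{ch}$. A move stays within one copy, and its label is $\tau$ exactly when its two ends have the same valuation. A *walk* is a non-empty finite sequence of states in which each state but the last has a move to the next.

By Definition 4.1, the walks from $\overrightarrow{x}$ are precisely the paths from $x$, written in the forward copy. The walks from $\overleftarrow{x}$ are precisely the reversed paths to $x$, written in the backward copy. For a relation $B$ on $X$, put
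$$\widehat B=\{(\overrightarrow{x},\overrightarrow{y}),\ (\overleftarrow{x},\overleftarrow{y})\mid x\mathrel{B}y\}.$$
Conditions 2 and 3 of Definition 3.2, for all pairs in $B$, then amount to a single condition:

> (W) If $s\mathrel{\widehat B}t$, then each walk from $s$ is $\widehat B$-compatible with some walk from $t$.

**Theorem 4.5.** *Let $\mathcal M$ be a QdCM, finite or infinite. For all points $x$ and $y$,*
$$x\rightleftharpoons y\ \text{ in }\mathcal M\quad\text{iff}\quad\overrightarrow{x}\sim\overrightarrow{y}\ \text{ in }\mathtt{LTS}_{\mathrm{gen}}(\mathcal M).$$

*Proof.* ($\Rightarrow$) Let $B$ be a CoPa-bisimulation. We show that the symmetric relation $\widehat B$ is a branching bisimulation. Note that $\widehat B$ relates only states with equal valuations. Let $s\mathrel{\widehat B}t$ and $s\xrightarrow{\alpha}s'$.

If $\alpha\in\mathtt{AP}\cup\{\mathtt{cv},\mathtt{dr}\}$, then $t$ has an $\alpha$-transition too, and its target is related to $s'$. Otherwise $(s,s')$ is a walk. By (W) it is compatible with a walk $(t_0,\dots,t_m)$ from $t$, using either one or two zones.

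- With one zone, both $s$ and $s'$ are related to $t$. So they have the same valuation, $\alpha=\tau$, and clause (i) holds.
- With two zones, let $t_k$ be the first state of the second zone. Then $s\mathrel{\widehat B}t_j$ for $j<k$, and $s'\mathrel{\widehat B}t_k$. Since valuations determine the labels of moves, $t\twoheadrightarrow t_{k-1}\xrightarrow{\alpha}t_k$, and clause (ii) holds.

($\Leftarrow$) We show that the symmetric relation $B=\{(x,y)\mid\overrightarrow{x}\sim\overrightarrow{y}\}$ is a CoPa-bisimulation. By Lemma 4.4, $\widehat B$ coincides with $\sim$ on each of the two copies.

Let $x\mathrel{B}y$ and $x\in\mathcal V(p)$. The $p$-loop at $\overrightarrow{x}$ is matched by some $\overrightarrow{y}\twoheadrightarrow\overrightarrow{u}\xrightarrow{p}\overrightarrow{u}$. Then $y=_{\mathcal V}u$ and $u\in\mathcal V(p)$, so $y\in\mathcal V(p)$. By symmetry, $x=_{\mathcal V}y$.

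We prove (W) by induction on the length of the walk $(s_0,\dots,s_\ell)$, where $s_0\mathrel{\widehat B}t$. For $\ell=0$ take the walk $(t)$. For $\ell>0$, apply Lemma 4.3(c) to the move from $s_0$ to $s_1$. This gives a walk $(t_0,\dots,t_k,t')$ from $t$ with $s_0\sim t_j$ for all $j$ and $s_1\sim t'$. All these states lie in one copy, so these pairs belong to $\widehat B$. By induction, $(s_1,\dots,s_\ell)$ is compatible with a walk from $t'$. Prefix these two walks with $(s_0)$ and $(t_0,\dots,t_k)$, respectively, as a new first zone. ∎

### 4.2. Symmetric models

In a symmetric model the two copies have the same moves, and one of them can be dropped.

**Definition 4.6 (One-copy encoding [CGL+26]).** Let $\mathcal M=(X,\mathcal C,\mathcal V)$ be a symmetric QdCM. The LTS $\mathtt{LTS}_{\mathrm{sym}}(\mathcal M)$ has state set $X$, actions $\mathtt{AP}\cup\{\tau,\mathtt{ch}\}$, and a loop $x\xrightarrow{p}x$ whenever $x\in\mathcal V(p)$. In addition, for each $y\in\mathcal C(x)\setminus\{x\}$ it has a transition from $x$ to $y$, labelled $\tau$ if $x=_{\mathcal V}y$ and $\mathtt{ch}$ otherwise.

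**Theorem 4.7.** *Let $\mathcal M$ be a symmetric QdCM, finite or infinite. For all points $x$ and $y$,*
$$x\rightleftharpoons y\ \text{ in }\mathcal M\quad\text{iff}\quad x\sim y\ \text{ in }\mathtt{LTS}_{\mathrm{sym}}(\mathcal M).$$

*Proof.* Let $L$ be $\mathtt{LTS}_{\mathrm{sym}}(\mathcal M)$ with a $\tau$-loop added at every state. Then $L$ is the forward copy of $\mathtt{LTS}_{\mathrm{gen}}(\mathcal M)$ without its $\mathtt{cv}$-transitions. As $\mathcal M$ is symmetric, $L$ also has the same moves as the backward copy.

If $B$ is a branching bisimulation for $L$, then $\widehat B$ is one for $\mathtt{LTS}_{\mathrm{gen}}(\mathcal M)$. Indeed, $\mathtt{cv}$ and $\mathtt{dr}$ are matched in a single step, and all other transitions are matched as in $L$. Conversely, a branching bisimulation for $\mathtt{LTS}_{\mathrm{gen}}(\mathcal M)$, restricted to the forward copy, is one for $L$, because matching a transition of $L$ never leaves that copy. By Theorem 4.5, $x\rightleftharpoons y$ iff $x\sim y$ in $L$.

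It remains to check that the added loops do not affect $\sim$. A branching bisimulation for $\mathtt{LTS}_{\mathrm{sym}}(\mathcal M)$ is one for $L$, since clause (i) handles the loops. Conversely, let $s\sim t$ in $L$ and $s\xrightarrow{\alpha}s'$. Take the transitions from $t$ to $t'$ given by Lemma 4.3(c), and delete the $\tau$-loops among them. If none remains, then $\alpha=\tau$ and $s'\sim t'=t$, which is clause (i). Otherwise the remaining ones have the form $t\twoheadrightarrow t_j\xrightarrow{\alpha}t'$ for some $j$, which is clause (ii). So the relation $\sim$ of $L$ is a branching bisimulation for $\mathtt{LTS}_{\mathrm{sym}}(\mathcal M)$. ∎

## 5. Conclusions and Future Work

The two-copy encoding is correct because silent reachability in one copy is the converse of silent reachability in the other. Together with the X-property, this forces branching bisimilarity to agree on the two copies, whether or not the model is finite. The rest of the proof is a direct translation between paths and walks.

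The proof of Lemma 4.4 uses only reflexivity, property (M), and the shape of the $\tau$-, $\mathtt{cv}$- and $\mathtt{dr}$-transitions. It therefore remains valid if other visible transitions are added, which may help in encoding richer spatial models. We have not considered variants of CoPa-bisimilarity that also match infinite paths. It would be interesting to compare these with branching bisimilarity with explicit divergence [GLT09].
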